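# QDuel: Q-conditioned Supervised Learning without a Critic Error Floor for Offline Goal-conditioned RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-conditioned supervised learning labels offline actions with a learned critic and imitates those with the highest label. In deterministic environments, Lei et al. (2026) bound its loss against the in-distribution optimal stitched policy by $O(N^{-1/4}+\sqrt\delta+\sqrt\epsilon+\epsilon_\tau)$. Here $N$ is the number of trajectories, $\delta$ the policy approximation error, $\epsilon$ the critic error and $\epsilon_\tau$ an expectile bias. We show that the last two terms can be removed. Our estimator, **QDuel**, selects a policy and a conditioning function through pairwise tests on observed returns. Given a realizable class of conditioning functions, it attains $O(N^{-1/2}+\sqrt\delta)$ with no critic, in stochastic environments and from history-dependent data. When the best action is unique, the rate improves to $O(1/N+\delta)$. All these exponents are optimal. For problems without ties we also determine the minimax rate up to universal constants, jointly in sample size, approximation error, critic error, horizon, coverage and smoothness.

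## 1 Introduction

Offline goal-conditioned RL (GCRL) seeks goal-reaching policies from a fixed dataset. Conditional imitation approaches it by predicting actions from a state and a performance label, then requesting a high label at test time. QHyer (Lei et al., 2026) takes the label from a Normalizing Flow estimate of the behavior Q-value, and chooses the requested label by expectile regression. Its main guarantee (their Theorem 3.2) is

$$
J(\pi^\star_\beta)-J(\hat\pi)\le O(N^{-1/4})+\sqrt{\delta_{\rm approx}}+O(\sqrt{\epsilon_{\rm NFs}}+\epsilon_\tau). \tag{1}
$$

It assumes deterministic transitions and a sample large enough to visit every reachable state. The stochastic case is left open.

This guarantee has two limitations. First, it has a *floor*: for a given critic and expectile level, the Q-value term persists however many trajectories are collected. Second, it is *slow*: the sample size enters through a fourth root and the model errors through square roots.

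We propose **QDuel** to address both. Our key observation is that the assumptions behind (1) already imply an action gap. Different Q-values belong to disjoint sets of actions, so a policy that is Lipschitz in its label cannot fit two nearby labels. Each candidate therefore makes a claim about the data that observed returns can test, without a model of the Q-function or of the behavior policy.

The resulting bounds have no Q-value term and hold for stochastic transitions (Theorems 3.1 and 3.2). Matching lower bounds (Theorem 3.3) show what a critic is worth. For realizable problems without ties, the minimax loss is of order

$$
\min\Big\{H,\ \frac{CH^2}{c}\Big(\frac dN+L^2\min\Big\{\epsilon,\frac dN\Big\}\Big)\Big\}.
$$

Here $H$ is the horizon, $c$ and $C$ are coverage constants, $L$ is the Lipschitz constant and $d$ is the log-size of the classes. In the worst case, a critic helps only if its squared error is below $d/N$, and even an exact critic saves only a factor $L^2$.

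## 2 Background

### 2.1 Offline GCRL

Consider an MDP with horizon $H$, finite state, action and goal spaces, and possibly stochastic transitions. A *context* is $x=(s,g,h)\in\mathcal X$. The reward is $r_h=\mathbf 1[\varphi(s_{h+1})=g]$ for a goal map $\varphi$, and $J(\pi)=\mathbb E^\pi\sum_{h=1}^H r_h$.

The dataset has $N$ independent episodes, with $(s_1,g)$ drawn from the test distribution. Actions come from an unknown behavior policy that may depend on the whole history. The observed return and the behavior Q-value are

$$
Y_h=(1-\gamma)\sum_{t=h}^H\gamma^{t-h}r_t\in[0,1],\qquad Q(x,a)=\mathbb E[Y_h\mid x_h=x,\ a_h=a].
$$

We draw one uniformly random stage from each episode, obtaining $N$ i.i.d. triples $(x,a,Y)$. From now on $\mathbb P$ and $\mathbb E$ refer to their law, $\widehat{\mathbb E}$ is the sample mean, and $\beta(a\mid x)=\mathbb P(a\mid x)$.

### 2.2 Q-Conditioned Supervised Learning

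Let $A(x,q)=\{a:\beta(a\mid x)>0,\ Q(x,a)=q\}$. We call $q$ a *label* at $x$ if this set is nonempty, and write $\beta(\cdot\mid x,q)$ for $\beta(\cdot\mid x)$ conditioned on it. Let $Q^\star(x)$ be the largest label and $A^\star(x)=A(x,Q^\star(x))$. The in-distribution optimal stitched policy and the loss against it are

$$
\pi^\star_\beta(\cdot\mid x)=\beta(\cdot\mid x,Q^\star(x)),\qquad \mathrm{Reg}(\pi)=J(\pi^\star_\beta)-J(\pi).
$$

As in QHyer, a model has an action head $\pi(a\mid x,q)$ and a Q-head $f:\mathcal X\to[0,1]$ that supplies the label. They range over finite classes $\Pi$ and $\mathcal F$. A *candidate* $i$ is a pair $(\pi_i,f_i)$, and its action distribution is $p_i(\cdot\mid x)=\pi_i(\cdot\mid x,f_i(x))$.

## 3 QDuel: Testing Q-Conditioned Policies against Each Other

A *duel* is a statistic $W_{ik}(x,a,Y)=-W_{ki}(x,a,Y)$ whose positive values favor candidate $i$ over candidate $k$. We construct two. Both use a lower bound $c$ on $\beta(A^\star(x)\mid x)$ and the gap $\Gamma=1/(4L)$.

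### 3.1 Limitation 1: Critic Labels Create an Error Floor

**The Root Cause: Labels Are Taken on Trust.** A policy trained on critic labels inherits the critic's ranking of actions. Observed returns are unbiased, but a single return is too noisy to identify a label. We use returns only to test candidates in aggregate.

**Why the Policy Can Replace the Critic.** The action head already indicates which actions belong to the top label. For a threshold $0<\lambda\le1/(4L)$, let

$$
S_i(x)=\Big\{a:\ p_i(a\mid x)>\lambda\max_{q\in[0,1]}\pi_i(a\mid x,q)\Big\}.
$$

Let $\tilde p_i(\cdot\mid x)$ be $p_i(\cdot\mid x)$ conditioned on $S_i(x)$. This set has mass at least $1/2$, by (7) below.

Put $\psi(a,Y)=(e_a,Ye_a)\in\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}$, where $e_a$ is a basis vector. Then $\mathbb E[\psi\mid x]=(\beta,\beta Q)$. Suppressing $x$, candidate $i$ claims that this mean lies in the convex set

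$$
K_i(x)=\left\{(u,v):\ \begin{array}{l}u\ge0,\quad u\mathbf 1_{S_i}=b\,\tilde p_i\ \text{ for some } b\ge c,\\ v=f_iu\ \text{ on }S_i,\quad v\le(f_i-\Gamma)u\ \text{ off }S_i\end{array}\right\}.
$$

**The Convex Duel.** Let $\rho_{ik}(x)$ be the $\ell_1$ distance between $K_i(x)$ and $K_k(x)$. By convex separation, there are $w$ with $\|w\|_\infty\le1$ and a threshold $\theta$ such that

$$
\langle w,\cdot\rangle-\theta\ge\tfrac12\rho_{ik}(x)\ \text{ on }K_i(x),\qquad \langle w,\cdot\rangle-\theta\le-\tfrac12\rho_{ik}(x)\ \text{ on }K_k(x). \tag{2}
$$

For $i<k$, fix such a choice at each $x$ and set $W_{ik}=\langle w,\psi(a,Y)\rangle-\theta$. Each $K_i(x)$ contains the point $(\tilde p_i,f_i\tilde p_i)$, of norm at most 2. Hence $|\theta|\le2$ and $|W_{ik}|\le4$.

### 3.2 Limitation 2: Distribution Matching Is Slow When One Action Is Best

**The Greedy Duel.** If the best action is unique, it suffices to identify it. Let $a_i(x)$ be a most likely action of $p_i(\cdot\mid x)$, and set $W_{ik}=0$ where $a_i(x)=a_k(x)$. Elsewhere, the *claimant* is the candidate with the larger value of $f$ at $x$, with ties broken by index. If $i$ is the claimant, set

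$$
W_{ik}=-W_{ki}=\mathbf 1[a=a_i(x)]\,G_i-c/4.
$$

The score $G_i$ measures whether the action delivers the claimed value. The charge $c/4$ penalizes a claimant whose action does not occur in the data.

**Three Scores.** Given an optional critic $\hat Q$ and a tolerance $t\ge1/(2L)$, we use

$$
G_i=\begin{cases}1+8L\,\big(Y-f_i(x)\big)&\text{(return score)},\\ 1+8L\,\big(Y-\min\{f_i(x),\ \hat Q(x,a)+t\}\big)&\text{(hybrid score)},\\ \mathbf 1\big[\hat Q(x,a)\ge f_i(x)-\Gamma/2\big]&\text{(critic score)}.\end{cases}
$$

The return score is the hybrid score with $t=\infty$, and needs no critic.

### 3.3 Training and Inference

**Training.** QDuel selects

$$
\hat\imath\in\arg\max_i\ \min_k\ \widehat{\mathbb E}\,W_{ik}. \tag{3}
$$

**Inference.** The output policy $\hat\pi$ samples from $\tilde p_{\hat\imath}(\cdot\mid x)$ under the convex duel, and plays $a_{\hat\imath}(x)$ under the greedy duel.

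### 3.4 Theoretical Analysis

**Setup.** Appendix B gives the assumptions in full. They are:

1. Q-value coverage $c$.
2. Distribution mismatch $C$.
3. An $L$-Lipschitz policy class with approximation error $\delta$.
4. A Q-head within $\zeta\le1/(16L)$ of $Q^\star$.
5. Optionally, a critic with mean squared error $\epsilon$.

Write $\mu=\delta/c$ and $d=\log(2|\Pi||\mathcal F|/\alpha)$, where $\alpha\in(0,1)$ is the failure probability. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. An instance is *tie-free* if every label at every context belongs to a single action.

**Theorem 3.1 (Convergence without a Q-Value Term).** *Assume B.1–B.4. Let $\omega=\sqrt{L\mu}+L\sqrt\zeta+N^{-1/2}$ and $\lambda=\min\{\omega,1/4\}/L$. With probability at least $1-\alpha$, the convex duel gives*

$$
\mathrm{Reg}(\hat\pi)\lesssim\frac{CH^2L}{c}\Big(\underbrace{\sqrt{d/N}}_{\text{estimation}}+\underbrace{\sqrt{L\mu}+L\sqrt\zeta}_{\text{approximation}}\Big).
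$$

**Theorem 3.2 (Fast Convergence with or without a Critic).** *Assume B.1–B.4. Each statement holds with probability at least $1-\alpha$.*

*(a) If $|A^\star(x)|=1$ on the support, the greedy duel with the return score gives*

$$
\mathrm{Reg}(\hat\pi)\lesssim\frac{CH^2}{c}\Big(\frac{L^2d}{N}+L\mu\Big).
$$

*(b) If the instance is tie-free and B.5 holds, the greedy duel with a score chosen from $(N,d,L,c,\delta,\epsilon)$ gives $\mathrm{Reg}(\hat\pi)\lesssim\frac{CH^2}{c}\mathcal R(d)$, where*

$$
\mathcal R(d)=\frac dN+\delta+\min\Big\{L^2\epsilon,\ \ \frac{L^2d}{N}+L\sqrt{\mu\min\{\epsilon,\mu\}}\Big\}.
$$

**Theorem 3.3 (Matching Lower Bounds).** *Let $\gamma=1/4$, $N\ge1$ and $\delta,\epsilon\in[0,1]$. Consider any learner that receives the full episodes, $\Pi$, $\mathcal F$, $\hat Q$ and all parameters, and outputs any policy. In each case below there is an instance satisfying B.1–B.5, with deterministic transitions, $|\mathcal F|=1$ and $\zeta=0$, on which the stated bound holds with probability at least $1/8$.*

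*(a) Let $H$ be a multiple of 16, $L\ge2^{11}$, $c\le2^{-11}$ and $2^{11}\le C\le2^{H/4}$, and let $n\ge1$ be an integer. The instance is tie-free, $|\Pi|\le2^n$, and*

$$
\mathrm{Reg}(\hat\pi)\gtrsim\min\Big\{H,\ \frac{CH^2}{c}\mathcal R(n)\Big\}.
$$

*(b) Let $H=C=3$, $c=1/3$ and $L=2$. The instance has ties and an exact critic, $|\Pi|\le2$, and $\mathrm{Reg}(\hat\pi)\gtrsim N^{-1/2}+\sqrt\delta$.*

**Recovering the Setting of (1).** The analysis behind (1) uses a tabular Q-head. Taking $\mathcal F$ to be all tables on a grid makes B.4 automatic. With $\zeta=1/(16L^2N)$ we have $\log|\mathcal F|\lesssim|\mathcal X|\log(2LN)$. For a fixed problem, Theorem 3.1 then replaces (1) by

$$
\tilde O(N^{-1/2})+O(\sqrt{\delta_{\rm approx}}).
$$

If the best action is unique, $\zeta=1/(16L)$ suffices, and Theorem 3.2(a) gives $O(1/N+\delta_{\rm approx})$. For general $\mathcal F$, the bounds do not depend on the number of states, actions or goals. Appendix C proves all three theorems.

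## 4 Conclusion

We showed that critic error and expectile bias can be removed from the guarantee for Q-conditioned supervised learning, and that deterministic transitions are unnecessary. For tie-free problems, Theorems 3.2(b) and 3.3(a) give the minimax rate at constant confidence.

**Limitations and future work.** The guarantees concern QDuel, not QHyer's training procedure. QDuel compares all pairs of candidates and takes problem parameters as input, so it is a statistical result and not a scalable algorithm. The prefactors in Theorem 3.1 contain powers of $L$ and $1/c$ that the corresponding terms of (1) do not, and we do not claim they are optimal. The lower bounds use history-dependent behavior and state spaces that grow with $N$. Finally, the comparator $\pi^\star_\beta$ is greedy for the behavior Q-value and need not be globally optimal.

## A Related Work

**Conditional Supervised Learning.** Brandfonbrener et al. (2022) proved an $N^{-1/4}$ bound for return conditioning, on which Yang and Zhang (2026) build. Liu et al. (2025) introduced the in-distribution optimal stitched policy and obtained the same rate under the coverage and Lipschitz conditions used here. Their function approximation bound allows stochastic transitions, uses exactly observed labels, and contains the square root of the conditioning function's error. They also show that expectile bias can cause failure, and obtain exact recovery by quantile regression in tabular deterministic problems without ties. Lei et al. (2025, 2026) condition on estimated Q-values. In our setting the labels are never observed, and the critic may be arbitrarily wrong.

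**Fast Rates.** Action gaps are known to accelerate value-based methods (Farahmand, 2011; Hu et al., 2021). Those analyses assume a gap condition and an accurate Q-function estimate. Foster et al. (2024) obtain $1/N$ rates for cloning a deterministic expert, and Rohatgi et al. (2025) handle misspecification by robust testing. There, every demonstration comes from the target policy. QDuel must also discover which actions to imitate.

**Techniques.** Estimation by pairwise tests between convex hypotheses is classical (Le Cam, 1973; Birgé, 2006; Goldenshluger et al., 2015). Xie and Jiang (2021) use a tournament in offline RL. The hybrid score borrows the idea of combining a model with observed outcomes from doubly robust estimation (Dudík et al., 2011). The lower bounds use the methods of Assouad and Le Cam, and hide dynamics behind states that rarely repeat, as in Foster et al. (2022) and Jia et al. (2024). Our contributions are the implicit gap, the particular duels and hard instances, and the resulting rates.

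## B Notation and Assumptions

### Notation

Let $d^\beta_h$ and $d^\star_h$ be the laws of $x_h$ in the data and under $\pi^\star_\beta$. Let $D_{\rm H}^2(P,P')=1-\sum\sqrt{PP'}$ be the squared Hellinger distance. We use the standard facts that $D_{\rm H}$ is a metric, that $D_{\rm H}^2$ is subadditive over products, and that for every event $B$,

$$
D_{\rm H}^2\le\mathrm{TV}\le\sqrt2D_{\rm H},\qquad D_{\rm H}^2\le\tfrac12\mathrm{KL},\qquad P(B)\le2P'(B)+4D_{\rm H}^2(P,P'). \tag{4}
$$

### Assumptions

**Assumption B.1 (Q-Value Coverage).** $b(x):=\beta(A^\star(x)\mid x)\ge c>0$ on the support of $\mathbb P$.

**Assumption B.2 (Distribution Mismatch).** $d^\star_h\le Cd^\beta_h$ for every $h$.

**Assumption B.3 (Policy Class).** There is $L\ge1$ such that $\mathrm{TV}(\pi(\cdot\mid x,q),\pi(\cdot\mid x,q'))\le L|q-q'|$ for all $\pi\in\Pi$, all $x$ and all $q,q'\in[0,1]$. Some $\bar\pi\in\Pi$ satisfies

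$$
\mathbb E\,D_{\rm H}^2\big(\beta(\cdot\mid x,Q(x,a)),\ \bar\pi(\cdot\mid x,Q(x,a))\big)\le\delta.
$$

**Assumption B.4 (Q-Head Class).** Some $\bar f\in\mathcal F$ satisfies $|\bar f-Q^\star|\le\zeta\le\Gamma/4$ on the support of $\mathbb P$.

**Assumption B.5 (Critic, Optional).** A function $\hat Q$ with values in $[0,1]$, fixed independently of the $N$ episodes, satisfies $\mathbb E(\hat Q(x,a)-Q(x,a))^2\le\epsilon$.

**Remark B.6 (Relation to QHyer).** Lei et al. (2026) measure approximation error in KL divergence. By (4), their condition implies ours with $\delta=\delta_{\rm approx}$. The lower bounds refer to our Hellinger form, which coincides with theirs at $\delta=0$. We do not need their bounded log-likelihood assumption.

Our labels follow their method section and algorithm, where $Q$ depends on the state, action and goal, and the Q-head maximizes over actions. Their appendix also identifies the label with the realized return. Remark C.3 covers that reading.

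## C Proofs of Theoretical Results

### C.1 Two Lemmas

Index the candidate $(\bar\pi,\bar f)$ by $0$. A label $q$ at $x$ is *fitted* if $\bar\pi(A(x,q)\mid x,q)>3/4$. Let $e(x)$ be the probability, given $x$, that the label $Q(x,a)$ is not fitted. Call $x$ *good* if $Q^\star(x)$ is fitted, and *bad* otherwise.

**Lemma C.1 (Implicit Action Gap).**

*(i) $\mathbb E\,e(x)\le8\delta$. At bad contexts $e(x)\ge c$, so $\mathbb P(x\text{ is bad})\le8\mu$.*

*(ii) If $q$ is fitted at $x$ and $q\ge\bar f(x)-\Gamma$, then $p_0(A(x,q)\mid x)>1/2$.*

*(iii) At a good context, $p_0(A^\star(x)\mid x)>1/2$, and every fitted label other than $Q^\star(x)$ is below $\bar f(x)-\Gamma$.*

*Proof.* The law $\beta(\cdot\mid x,q)$ is supported on $A(x,q)$. By Cauchy–Schwarz, its squared Hellinger distance from $\bar\pi(\cdot\mid x,q)$ is at least $1-\sqrt{3/4}>1/8$ when $q$ is not fitted. With B.1 and B.3, this gives (i).

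In (ii), we also have $q\le Q^\star(x)\le\bar f(x)+\zeta$, so $|q-\bar f(x)|\le\Gamma$. Moving the label from $q$ to $\bar f(x)$ changes the mass of $A(x,q)$ by at most $L\Gamma=1/4$.

For (iii), apply (ii) to $Q^\star(x)$ and note that two disjoint sets cannot both have mass above $1/2$. ∎

**Lemma C.2 (From Duels to Performance).**

*(i) Suppose $\widehat{\mathbb E}W_{0k}\ge\Delta_k-\xi$ for every $k$, where $\Delta_k\ge0$. Then $\Delta_{\hat\imath}\le2\xi$.*

*(ii) Every policy $\pi(\cdot\mid x)$ satisfies $\mathrm{Reg}(\pi)\le CH^2\,\mathbb E\,\mathrm{TV}(\pi^\star_\beta,\pi)$.*

*Proof.* By (3), $\widehat{\mathbb E}W_{\hat\imath0}\ge\min_k\widehat{\mathbb E}W_{0k}\ge-\xi$. Antisymmetry gives $\Delta_{\hat\imath}-\xi\le\widehat{\mathbb E}W_{0\hat\imath}\le\xi$.

Part (ii) is the usual imitation bound (Ross and Bagnell, 2010). Couple the two policies until their actions first differ. This happens at stage $h$ with probability at most $\mathbb E_{d^\star_h}\mathrm{TV}(\pi^\star_\beta,\pi)$, and costs at most $H$. Sum over $h$ and apply B.2. ∎

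### C.2 Proof of Theorem 3.1

If $\omega>1/4$, the claim follows from $\mathrm{Reg}\le H$. So assume $\omega\le1/4$ and $\lambda=\omega/L$. Note that $\delta,\mu,\zeta\le\omega$.

**First, Different Policies Make Separated Claims.** We show that at every $x$,

$$
\rho_{ik}(x)\ge\frac{c\Gamma}{5}\,\mathrm{TV}(\tilde p_i,\tilde p_k). \tag{5}
$$

Take $(u,v)\in K_i(x)$ and $(u',v')\in K_k(x)$ at $\ell_1$ distance $\rho$, with multipliers $b,b'\ge c$. For every action set $B$ and every $q\in[0,1]$,

$$
\big|(v-qu)(B)-(v'-qu')(B)\big|\le\rho. \tag{6}
$$

By symmetry, assume $f_i\ge f_k$. Since $v'\le f_ku'$ everywhere, (6) with $B=S_i$ and $q=f_k$ gives $(f_i-f_k)c\le\rho$. If $\rho\ge c\Gamma/2$, we are done. Otherwise $|f_i-f_k|\le\Gamma/2$.

On $S_i\setminus S_k$ we then have $v-f_iu=0$ and $v'-f_iu'\le-\Gamma u'/2$. By (6), $u'(S_i\setminus S_k)\le2\rho/\Gamma$. Exchanging the roles of $i$ and $k$ gives $u(S_k\setminus S_i)\le2\rho/\Gamma$. Therefore

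$$
\|b\tilde p_i-b'\tilde p_k\|_1\le\|u-u'\|_1+u'(S_i\setminus S_k)+u(S_k\setminus S_i)\le5\rho/\Gamma.
$$

The left side is at least $|b-b'|$. It is also at least $2b\,\mathrm{TV}(\tilde p_i,\tilde p_k)-|b-b'|$. Averaging these bounds shows that it is at least $c\,\mathrm{TV}(\tilde p_i,\tilde p_k)$, which proves (5).

**Second, Trimming Removes Little Mass.** Fix $x$ and $\pi\in\Pi$. Choose $q_0<\dots<q_m$ containing a maximizer of $\pi(a\mid x,\cdot)$ for each action $a$. Then

$$
\max_q\pi(a\mid x,q)\le\pi(a\mid x,q_0)+\sum_{j=1}^m\big(\pi(a\mid x,q_j)-\pi(a\mid x,q_{j-1})\big)_+.
$$

Summing over $a$ and using B.3 gives $\sum_a\max_q\pi(a\mid x,q)\le1+L$. Hence

$$
\mathrm{TV}(p_i,\tilde p_i)=1-p_i(S_i\mid x)\le2L\lambda. \tag{7}
$$

**Third, the Claim of Candidate 0 Is Nearly True.** By B.1, B.3, B.4 and the triangle inequality,

$$
\mathbb E\,D_{\rm H}^2(\pi^\star_\beta,p_0)\le2\mu+2L\zeta\le2\omega^2/L.
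$$

Together with (4) and (7), this yields

$$
\mathbb E\,\mathrm{TV}(\pi^\star_\beta,\tilde p_0)\le4\omega,\qquad \mathbb E\,p_0(\mathcal A\setminus A^\star\mid x)\le8\omega^2/L. \tag{8}
$$

On $S_0$ we have $\bar\pi(a\mid x,q)\le p_0(a\mid x)/\lambda$ for every $q$. Apply the last inequality of (4) at each label and average:

$$
\mathbb P(a\in S_0\setminus A^\star)\le\frac2\lambda\cdot\frac{8\omega^2}{L}+4\delta\le20\omega. \tag{9}
$$

Let $B$ be the set of supported actions outside $S_0$ with $Q\le\bar f-\Gamma$. It is disjoint from $A^\star$. Let $R$ be the set of supported actions outside $A^\star\cup B$. An action in $R$ either lies in $S_0\setminus A^\star$ or has a non-maximal label above $\bar f-\Gamma$. By (9) and Lemma C.1,

$$
\mathbb P(a\in R)\le20\omega+8\delta+8\mu\lesssim\omega.
$$

The point

$$
\big(b(x)\tilde p_0+\beta\mathbf 1_B,\ \ \bar f\,b(x)\tilde p_0+\beta Q\mathbf 1_B\big)
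$$

lies in $K_0(x)$. Since $\beta=b(x)\pi^\star_\beta+\beta\mathbf 1_B+\beta\mathbf 1_R$, its distance from $(\beta,\beta Q)$ is at most $4\,\mathrm{TV}(\pi^\star_\beta,\tilde p_0)+2\beta(R\mid x)+\zeta$. Thus

$$
\mathbb E\,\mathrm{dist}_{\ell_1}\big(\mathbb E[\psi\mid x],K_0(x)\big)\lesssim\omega. \tag{10}
$$

**Final Bound.** By (2) and (10), $\mathbb EW_{0k}\ge\frac12\mathbb E\rho_{0k}-O(\omega)$. Hoeffding's inequality and a union bound give $\widehat{\mathbb E}W_{0k}\ge\mathbb EW_{0k}-\sqrt{32d/N}$ for all $k$, with probability at least $1-\alpha$. Lemma C.2(i) then gives $\mathbb E\rho_{0\hat\imath}\lesssim\omega+\sqrt{d/N}$. By (5) and (8),

$$
\mathbb E\,\mathrm{TV}(\pi^\star_\beta,\tilde p_{\hat\imath})\lesssim\frac Lc\big(\omega+\sqrt{d/N}\big).
$$

Lemma C.2(ii) completes the proof. ∎

**Remark C.3 (Realized-Return Labels).** Suppose $Q^\star$, $\pi^\star_\beta$ and B.1–B.3 are instead defined with the observed label $Y$, which has finite range. Suppose also that the Q-heads take values in this range and include $Q^\star$.

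Let $\psi$ be the indicator vector of $(a,Y)$. Let $K_i(x)$ consist of the nonnegative arrays $u(a,y)$ that vanish for $y>f_i$ and satisfy $u(\cdot,f_i)=bp_i$ for some $b\ge c$. Two such sets are at distance at least $c$ if $f_i\ne f_k$, and at least $c\,\mathrm{TV}(p_i,p_k)$ otherwise. The left side of (10) is at most $2\,\mathbb E[b(x)\mathrm{TV}(\pi^\star_\beta,p_0)]\le2\sqrt{2\delta}$. The final step above now gives

$$
\mathrm{Reg}(p_{\hat\imath})\lesssim\frac{CH^2}{c}\big(\sqrt{d/N}+\sqrt\delta\big).
$$

So the Q-value term of (1) disappears under this reading too.

### C.3 Proof of Theorem 3.2

**Problem Setup.** Fix $k$ and write $W=W_{0k}$. If $\eta>0$ and $\eta|W|\le1$, then $e^{-\eta W}\le1-\eta W+\eta^2W^2$. Markov's inequality gives, with probability at least $1-e^{-d}$,

$$
\widehat{\mathbb E}W\ge\mathbb E[W-\eta W^2]-\frac d{\eta N}. \tag{11}
$$

By a union bound, (11) holds for all $k$ with probability at least $1-\alpha$.

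Consider a context with $a_0(x)\ne a_k(x)$. Let $m$ be the behavior probability of the claimant's action, and let $\mathrm{err}=|\hat Q-Q|$ at that action. Terms multiplied by $m$ are zero when $m=0$. Under B.5, $\mathbb E[\mathbf 1[a_0\ne a_k]\,m\cdot\mathrm{err}^2]\le\epsilon$. At a good context, Lemma C.1(iii) shows that $a_0(x)$ is the unique best action.

**First, the Return and Hybrid Scores.** Allow $t=\infty$, in which case terms divided by $t$ vanish. The mean score of the claimant's action is

$$
\bar G=1+8L\max\{Q-f,\ Q-\hat Q-t\},
$$

where $f$ is the claimant's Q-head. For finite $t$ we use $\mathrm{err}\le t/2+\mathrm{err}^2/(2t)$. We claim that

$$
\mathbb E[W\mid x]\ge\frac{m+c}{8}-Z(x), \tag{12}
$$

with a defect $Z(x)\ge0$ given as follows.

*Case 1: candidate 0 is the claimant and $x$ is good.* Here $m\ge c$ and $\bar G\ge1-8L\zeta\ge1/2$. So $\mathbb E[W\mid x]\ge m/2-c/4$, and we may take $Z=0$.

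*Case 2: candidate 0 is the claimant and $x$ is bad.* For $t=\infty$ we have $\bar G\ge-8L$, so $Z=9L$ suffices. For finite $t$ we have $\bar G\ge-12Lt-4L\,\mathrm{err}^2/t$. Since $Lt\ge1/2$, we may take $Z=13Lt+4Lm\,\mathrm{err}^2/t$.

*Case 3: candidate $k$ is the claimant.* Then $f_k\ge\bar f$, so $Q-f_k\le\Gamma/4$. If $x$ is good and the label of $a_k(x)$ is fitted, Lemma C.1(iii) improves this to $Q-f_k<-\Gamma$. Also $Q-\hat Q-t\le-\Gamma+\mathrm{err}^2/(2t)$, because $t\ge2\Gamma$. Since $8L\Gamma=2$,

$$
m\bar G\le-m+Z,\qquad Z=\tfrac52\big(e(x)+\mathbf 1[x\text{ is bad}]\big)+4Lm\,\mathrm{err}^2/t.
$$

Now $\mathbb E[W\mid x]=c/4-m\bar G$ gives (12).

Set $Z=0$ where $a_0=a_k$. By Lemma C.1(i), $\mathbb EZ\lesssim L\mu$ for $t=\infty$, and $\mathbb EZ\lesssim L(t\mu+\epsilon/t)$ for finite $t$.

The score is at most $9L$ in absolute value, so $\mathbb E[W^2\mid x]\le162L^2(m+c)$. Taking $\eta=1/(2592L^2)$ gives

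$$
\mathbb E[W-\eta W^2]\ge\frac c{16}\,\mathbb P(a_0\ne a_k)-\mathbb EZ. \tag{13}
$$

**Second, the Critic Score.** Here the score $G\in\{0,1\}$ of the claimant's action is determined by $x$. Put $m'=mG$. Then $|W|\le1$ and $\mathbb E[W^2\mid x]\le m'+c$. We verify (12) with $m'$ in place of $m$.

If candidate 0 is the claimant, then $\mathbb E[W\mid x]=m'-c/4$. We may take $Z=0$ when $x$ is good and $G=1$, and $Z=c$ otherwise. At a bad context, $c\le e(x)$. At a good context with $G=0$, we have $\mathrm{err}>\Gamma/4$, so $c\le m\le256L^2m\,\mathrm{err}^2$.

If candidate $k$ is the claimant, then $\mathbb E[W\mid x]=c/4-m'$, so $Z=2m'$ suffices. Because the instance is tie-free, Lemma C.1(ii) shows that a fitted label of size at least $\bar f-\Gamma$ can belong only to $a_0(x)$. This holds even at bad contexts. Thus $m'>0$ forces either an unfitted label or $\mathrm{err}>\Gamma/2$, and so $m'\le e(x)+64L^2m\,\mathrm{err}^2$.

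Consequently (13) holds with $\eta=1/16$ and $\mathbb EZ\lesssim\delta+L^2\epsilon$.

**Final Bound.** Combine (11), (13) and Lemma C.2(i). Candidate 0 differs from $\pi^\star_\beta$ only at bad contexts, and $c\,\mathbb P(x\text{ is bad})\le8\delta$. We obtain

$$
c\,\mathbb P\big(a_{\hat\imath}(x)\notin A^\star(x)\big)\lesssim\begin{cases}L^2d/N+L\mu&\text{(return)},\\ L^2d/N+L(t\mu+\epsilon/t)&\text{(hybrid)},\\ d/N+\delta+L^2\epsilon&\text{(critic)}.\end{cases}
$$

The first line and Lemma C.2(ii) prove (a). For (b), there are three cases.

- If $\epsilon\ge\mu$, use the better of the return and critic scores.
- If $\mu/(4L^2)\le\epsilon<\mu$, use the better of the critic score and the hybrid score with $t=\sqrt{\epsilon/\mu}$.
- If $\epsilon<\mu/(4L^2)$, then $L^2\epsilon\le L\sqrt{\mu\epsilon}$. Use the critic score.

In each case the bound is $O(\mathcal R(d))$, and Lemma C.2(ii) finishes the proof. ∎

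### C.4 Proof of Theorem 3.3(a)

At a gate, the agent must choose between two keys. Each key leads to a door, and only one of the two doors is safe. No data episode both uses a key and tries a door, so the learner cannot connect keys with their consequences.

**First, the Environment.** Put $c'=5c$, $\sigma=32/L$ and $k=\lfloor\log_2C\rfloor-2$, so that $9\le k\le H/4$. Let $\mathcal J=[n]\times[M]$, viewed as $n$ blocks of size $M$.

Each $j\in\mathcal J$ has a *right key* $a^\star_j\in\{0,1\}$. Each key $a$ has a *profile* $(\beta_j(a),q_j(a))$, consisting of a frequency and a success probability. The right key has profile $(c',1/2)$. The other key has either frequency zero or success probability at most $1/2-\sigma$. A hidden bijection $\iota:\mathcal J\times\{0,1\}\to[2|\mathcal J|]$ names the doors.

The actions are `go`, `quit`, 0 and 1. Every transition not listed below leads to the absorbing state `dead`.

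| State | Action | Next state |
|---|---|---|
| $\mathrm{wait}(v,\ell)$, with $v$ a gate or door | `go` | $\mathrm{wait}(v,\ell-1)$, or $v$ if $\ell=1$ |
| $\mathrm{gate}(j)$ | $a\in\{0,1\}$ | $\mathrm{door}(\iota(j,a))$ |
| $\mathrm{door}(\iota(j,a))$ | `go` | `safe` if $a=a^\star_j$, otherwise `trap` |
| $\mathrm{door}(\iota(j,a))$ | $y\in\{0,1\}$ | $\mathrm{hall}_1(j,y)$ |
| $\mathrm{hall}_1(j,y)$ | `go` | $\mathrm{hall}_2(j,y)$ |
| $\mathrm{hall}_2(j,y)$ | `go` | $\mathrm{gate}(j)$ |
| `safe` | `go` | `safe` |

There is one test goal. All states achieve it except `dead`, $\mathrm{hall}_1(j,y)$ and $\mathrm{hall}_2(j,0)$. A *round* consists of four stages. Gates are visited at stages $1,5,\dots$ and doors at stages $2,6,\dots$.

For $p\in(0,1]$ to be chosen, put $w=2^{-k}p/H$. The initial state determines one of four kinds of episode.

- **Visitors** have mass $p/4$. They wait for a uniformly random gate, with arrival uniform among the $H/16$ gate stages in $(H/4,H/2]$. In each of the first $k$ stages they quit with probability $1/2$. Otherwise they play `go` until the gate, where they quit.
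- **Regulars** have mass $w$ and start at a uniformly random gate $j$. They choose key $a$ with probability $\beta_j(a)$, and otherwise quit. They then draw $y\sim\mathrm{Ber}(q_j(a))$ once, and repeat the round $(a,y,\texttt{go},\texttt{go})$ until the end.
- **Inspectors** have mass $2^{-k}p$. They wait for a uniformly random door, with arrival uniform among all door stages. They play `go` up to and including the door, and then quit.
- **Residents** have the remaining mass, which is at least $1/2$. They start at `safe` and always play `go`.

At `dead`, the behavior plays `quit`.

**Second, Labels and Coverage.** Since $\gamma=1/4$, an action with immediate reward 1 has label at least $3/4$. Any other action has label at most $1/4$, and `quit` has label 0.

At a door, `go` has label exactly $3/4$. Each action $y$ determines all later rewards, and the labels for $y=1$ and $y=0$ differ by at least $3/16$. At a gate, a supported key has label $\ell_h+\kappa_hq_j(a)$, where $\ell_h\ge3/4$ and $\kappa_h\in[3/64,1]$ depend only on the stage. No other label depends on the profiles or on $\iota$.

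The instance is therefore tie-free. The policy $\pi^\star_\beta$ uses the right key at gates, and plays `go` at waiting states, doors and `safe`. The function $Q^\star$ is known, and we take $\mathcal F=\{Q^\star\}$. The critic assigns $\ell_h+\kappa_h/2$ to both keys and is exact elsewhere. Neither object reveals anything hidden.

At any stage, a gate carries data mass at most $5w/|\mathcal J|$. At a gate stage, its right key carries mass $c'w/|\mathcal J|$. At a door stage, each door carries inspector mass $2w/|\mathcal J|$ and regular mass at most $w/|\mathcal J|$. At all other contexts the best action has probability at least $1/2$. So B.1 holds.

The ratio $d^\star_h/d^\beta_h$ is at most $2^k$ at waiting states and gates, at most $1+2^{k+1}$ at doors, at most 2 at `safe`, and at most 1 elsewhere. So B.2 holds.

**Third, Four Hard Families.** Draw $z\in\{0,1\}^n$ and $\iota$ independently and uniformly. The profiles in block $i$ follow one of four rules.

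1. The right key is $z_i$, and the other key has frequency zero.
2. Each gate has its own independent uniform right key, and the other key has frequency zero.
3. The right key is $z_i$, and the other key has profile $(c',\frac12-\sigma)$.
4. Fix $t\in[4\sigma,\frac12]$ and put
$$
\theta=\frac{4c'\sigma}{t}\le c',\qquad c''=c'+\theta\big(\tfrac12-c'\big),\qquad \sigma'=\frac{\theta t}{2c''}\in[\sigma,2\sigma].
$$
A uniformly random set of $\lfloor M\theta/(1+\theta)\rfloor$ gates in the block is *exceptional*. At the remaining gates, $z_i$ is right and the other key has profile $(c'',\frac12-\sigma')$. At exceptional gates, $1-z_i$ is right and key $z_i$ has profile $(\frac12,\frac12-t)$.

In family 4,

$$
c'+\theta/2=c''+\theta c',\qquad \theta t/2=c''\sigma'.
$$

Averaged over a block, the two keys thus have the same frequency and the same success probability as $M\to\infty$. In that limit, the law of a regular's $(a,y)$ does not depend on $z_i$.

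We now define $\Pi$. Away from keys, every policy maps each known label to its action. In families 1, 3 and 4 there is one policy for each $z$. It maps the top key label to $z_i$, and the label for $\frac12-\sigma$ (family 3) or $\frac12-\sigma'$ (family 4) to $1-z_i$. In family 4 it also maps the label for $\frac12-t$ to $z_i$. In family 2 there is a single policy, which maps the top key label to a uniform key.

These designated labels are at least $3\sigma/64\ge1/L$ apart. Linear interpolation between them, extended as a constant outside their range, is $L$-Lipschitz.

Only regulars use keys, which gives the error bounds in the table below. In family 4, the policy errs only on the right keys of exceptional gates, and the critic error is at most $w(c''\sigma'^2+\theta t^2/2)\le w\theta t^2$. The quantity $\chi$ bounds the squared Hellinger distance between the laws of a regular's outcome (`quit` or $(a,y)$) in block $i$ under $z_i=0$ and $z_i=1$, as $M\to\infty$.

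| Family | Policy error | Critic error | $\chi$ | Admissible order of $wc$ |
|---|---|---|---|---|
| 1 | $0$ | $0$ | $c'$ | $n/N$ |
| 2 | $wc'$ | $0$ | $0$ | $\delta$ |
| 3 | $0$ | $wc'\sigma^2$ | $4c'\sigma^2$ | $L^2\min\{\epsilon,n/N\}$ |
| 4 | $4wc'^2\sigma/t$ | $4wc'\sigma t$ | $0$ | $L\min\{\mu t,\epsilon/t\}$ |

If $wc$ is at most a small universal constant times the last column, then B.3 and B.5 hold and

$$
Nw\chi/n\le1/32. \tag{14}
$$

When $\mu>0$, choose $t$ to be $\sqrt{\epsilon/\mu}$ clipped to $[4\sigma,1/2]$. The last entry is then $\gtrsim\min\{L^2\epsilon,\ L\sqrt{\mu\epsilon},\ L\mu\}$. For nonnegative numbers, $\min\{A,B+B'\}\le\min\{A,B\}+\min\{A,B'\}$. So the largest of the four entries is $\gtrsim\mathcal R(n)$.

Use the corresponding family. Since $p=2^kHw$ and $2^k>C/8$, we can choose

$$
p\gtrsim\min\{1,\ CH\,\mathcal R(n)/c\}. \tag{15}
$$

**Fourth, the Right Key Cannot Be Guessed.** Run the learned policy from a visitor's initial state, with gate $j$. Define its *guess* to be the key of the first door at which it plays `go`, or 0 if there is no such door. Reveal the initial state and both names $\iota(j,0),\iota(j,1)$ in advance. These determine everything the test episode can observe before the guess.

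Write each inspector's door as $\iota(j',a')$ with $(j',a')$ uniform. Each of the $N+1$ episodes then involves at most one gate index. These indices are distinct except with probability $O(N^2/M)$.

Given distinct indices, the observed door names and the exceptional statuses are samples without replacement. They have size at most $N+2$ and come from populations of size at least $M$. Whether an inspector reaches `safe` is an independent fair coin, because $a'$ is uniform and unobserved.

As $M\to\infty$, the joint law of $z$, $a^\star_j$ and the observations is therefore within $o(1)$ in total variation of an *ideal experiment*. In that experiment, door names are independent uniform draws, inspector outcomes are independent fair coins, and each episode draws its gate's profiles afresh given $z$.

In the ideal experiment, only the regulars' outcomes carry information about $z$. Flipping $z_i$ changes the law of one episode by at most $w\chi/n$ in $D_{\rm H}^2$. By (4) and (14), it changes the law of the dataset by at most $1/4$ in total variation. Any guess of the test block's bit thus errs with probability at least $3/8$.

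In families 1, 3 and 4, the right key equals that bit except with probability at most $c'\le1/16$. In family 2, the right key is an independent fair coin. In every family, for large enough $M$, the guess differs from $a^\star_j$ with probability at least $1/4$.

**Final Bound.** Let $X$ be the probability of a wrong guess, given the instance and the learned policy. Its mean is at least $1/4$, so $X\ge1/8$ with probability at least $1/8$.

A visitor with a wrong guess never reaches `safe`. It loses at least one reward in each of at least $H/8$ rounds. The policy $\pi^\star_\beta$ earns the maximum $H$ from visitors, regulars and residents. Inspectors can give the learner an advantage of at most $2^{-k}pH$. Hence, when $X\ge1/8$,

$$
\mathrm{Reg}(\hat\pi)\ge\frac p4\cdot\frac H8\cdot X-2^{-k}pH\ge\frac{pH}{512}.
$$

This event has probability at least $1/8$ on average over the family, and therefore on some instance in it. With (15), this proves (a). ∎

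### C.5 Proof of Theorem 3.3(b)

**First, the Environment.** Use the environment above with $H=3$, $M$ gates and no halls. Regulars, inspectors and residents each have mass $1/3$, and inspectors arrive at stage 2. A regular at gate $j$ plays key 1 with probability $\theta_j\in[\frac14,\frac34]$ and key 0 otherwise, and then quits.

Both keys have label $3/4$, so $\pi^\star_\beta$ copies the behavior at gates. All labels are known, so the critic and Q-head are exact. Distinct labels at a context are at least $3/4$ apart, which allows $L=2$. The best action set has probability at least $1/3$ at every context. The occupancy ratio is 1 at stages 1 and 2, and at most 3 at stage 3.

The right key is worth one more unit of reward than the wrong key, and $\pi^\star_\beta$ is optimal away from gates. Therefore

$$
\mathrm{Reg}(\hat\pi)\ge\frac1{3M}\sum_j\big(\pi^\star_\beta(a^\star_j\mid j)-\hat\pi(a^\star_j\mid j)\big). \tag{16}
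$$

**Second, the Approximation Term.** Suppose $\delta>0$. Draw the right keys independently and uniformly, and let the behavior use each with probability $\frac12+\sigma$, where now $\sigma=\sqrt\delta/4$. A single policy that chooses keys uniformly has error at most $2\sigma^2\le\delta$.

The data involve at most $N$ gates, and the right keys of all other gates remain independent fair coins. Hence $\frac1M\sum_j\hat\pi(a^\star_j\mid j)\to\frac12$ in probability as $M\to\infty$. By (16), $\mathrm{Reg}(\hat\pi)\ge\sigma/6$ with probability tending to one.

**Third, the Sampling Term.** Let all gates share a uniformly random right key $z$. Independently, set $\theta_j\equiv\theta=\frac12\pm\sigma$ with a uniformly random sign, where now $\sigma=1/(8\sqrt N)$. Two policies suffice for exact realizability. Let $\hat\theta=\frac1M\sum_j\hat\pi(1\mid j)$.

In the ideal experiment of Section C.4, $z$ is independent of $(\theta,\hat\theta)$. The two signs give data laws within total variation $\sqrt{8N\sigma^2}<0.36$. So $|\hat\theta-\theta|\ge\sigma$ with probability at least $0.32$.

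The right side of (16) equals $\pm(\theta-\hat\theta)/3$, with the sign determined by $z$. It is therefore at least $\sigma/3$ with probability at least $0.16$ in the ideal experiment, and at least $1/8$ in the real one for large $M$.

**Final Bound.** Use whichever of the two constructions gives the larger loss. ∎

### C.6 Comparison with QHyer

| Aspect | QHyer (Lei et al., 2026) | QDuel |
|---|---|---|
| Transitions | Deterministic | Stochastic allowed |
| Q-head | Tabular, with every reachable state visited | Any finite class satisfying B.4, at cost $\log\lvert\mathcal F\rvert$ |
| Critic and expectile terms | $\sqrt\epsilon+\epsilon_\tau$ | None required |
| General rate (exact Q-head class) | $N^{-1/4}+\sqrt\delta$ | $N^{-1/2}+\sqrt\delta$ |
| Rate with a unique best action | Same as above | $N^{-1}+\delta$ |
| Lower bounds | None | Exponents in general, full rate when tie-free |
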